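\documentclass[11pt]{article}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage[margin=2.8cm]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}
\title{Optimal Copulas for Functions of a Sum:\\ Finite Structure and Applications}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the maximum of the integral of $\varphi(x+y)$ over all two-dimensional copulas. For twice continuously differentiable $\varphi$ we prove that, for almost every $p$, the points where the dual potential has slope $p$ form a single finite configuration, connected by reflections. We deduce that all optimal copulas are carried by finitely many line segments and explicitly parametrized arcs in two cases: for every non-affine real analytic $\varphi$ with at most two intervals of concavity, and for an open set of full measure of polynomials of any given degree $d\ge2$. In both cases a shuffle of $M$ is optimal exactly when the bound coming from the convex order is attained. We apply the results to uniformly distributed sequences and solve a family of quartic problems in closed form. The solutions contain arcs of ellipses.
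\end{abstract}

\section{Introduction}\label{intro}

How large can $\mathbb E[f(X,Y)]$ be if $X$ and $Y$ are uniform on the unit interval and their dependence is unknown? This question arises in risk aggregation and, as an extremal problem for pairs of sequences, in uniform distribution theory; see \cite{fial,bal}. For supermodular $f$ it is answered by the Fr\'echet-Hoeffding bound $M$; see Tchen \cite{tchen}. Hofer and Iac\`o \cite{hi} showed that for continuous $f$ the maximum can be approximated by linear assignment problems, whose solutions are shuffles of $M$. For $f(x,y)=\sin(\pi(x+y))$ their computations suggested more, namely that a single shuffle with two pieces is exactly optimal. Bal\'a\v{z} et al.\ \cite{bal} proved this, with a corrected break point; see also \cite{itt}.\\

Their proof follows Uckelmann \cite{uck}, who treated integrands $\varphi(x+y)$ with $\varphi$ convex, then concave, then convex; see also R\"uschendorf and Uckelmann \cite{ru}. One guesses a shuffle and verifies it by duality. McCann \cite{mc} solved the related transportation problem for concave functions of the distance. For general integrands, the support of an optimizer lies locally in a Lipschitz curve wherever the mixed derivative does not vanish \cite{mpw}, and uniqueness can be studied through chains of points in the support \cite{mr}. These general results neither bound the number of pieces nor say what the pieces are. We know of no such description for $\varphi(x+y)$ with arbitrarily many inflection points.\\

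This class of integrands contains, after a reflection, all functions of $x-y$. Its extremal values form the support function of the set of laws of $X+Y$. Mao, Wang and Wang \cite{mww} showed that the laws of sums of three or more standard uniform variables are characterized by the convex order, and that this fails for two summands.\\

We ask whether the picture found in \cite{hi} persists for general $\varphi$. There are two questions: does the optimal copula consist of finitely many pieces, and is it a shuffle? The first has a positive answer for every non-affine analytic $\varphi$ with at most two intervals of concavity (Corollary \ref{two}), and for an open set of full measure of polynomials in every degree $d\ge2$ (Theorem \ref{generic}). The pieces are segments of slope $-1$ and arcs whose coordinates are, up to constants, half-integer combinations of the roots of $\varphi'(s)=p$. For these functions the second question has a positive answer exactly when the convex order bound is attained (Theorem \ref{shuffle}), and this fails on an open set of quartics. The key is a counting argument (Theorem \ref{level}), valid for all $\varphi\in C^2$, which ties together all points where the dual potential has the same slope.\\

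Section \ref{mainsec} contains these results and their proofs. In Section \ref{appl} we apply them to uniformly distributed sequences and to the moments of a sum of two uniform variables.

\section{Main Results}\label{mainsec}

We identify a copula with the corresponding probability measure on $[0,1]^2$, whose marginals equal the Lebesgue measure $\lambda$. A shuffle of $M$ spreads its mass uniformly on the diagonals or antidiagonals of finitely many squares whose projections partition $[0,1]$ on both axes. Throughout, $\varphi\in C^2[0,2]$, $L=\max|\varphi'|$, $K=\max|\varphi''|$ and
\[
 V(\varphi)=\max_C\int_{[0,1]^2}\varphi(x+y)\,dC(x,y).
\]
A copula attaining the maximum is called optimal. Lower bounds are obtained from $-\varphi$.

By Kantorovich duality \cite[Chapter 1]{sant}, $V(\varphi)$ is the minimum of $\int u_1+\int u_2$ over continuous functions with $u_1(x)+u_2(y)\ge\varphi(x+y)$. Averaging a minimizing pair gives a continuous $u$ with
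\begin{equation}\label{dual}
 G(x,y):=u(x)+u(y)-\varphi(x+y)\ge0,\qquad 2\int_0^1u(x)\,dx=V(\varphi).
\end{equation}
We call $u$ a \emph{potential} and put $\Gamma=\{G=0\}$. A copula is optimal iff it is concentrated on $\Gamma$.

\begin{lemma}\label{pot}
The potential is unique and $L$-Lipschitz, and $u(x)+Kx^2/2$ is convex. Put
\[
 Z(p)=\{x\in[0,1]: u'(x-)\le p\le u'(x+)\},
\]
where $u'(0-)=-\infty$ and $u'(1+)=\infty$. If $(x,y)\in\Gamma$, then $x,y\in Z(\varphi'(x+y))$.
\end{lemma}

\begin{proof}
The support of an optimal copula $C$ lies in $\Gamma$ and projects onto $[0,1]$. Hence $u(x)=\max_y(\varphi(x+y)-u(y))$, which gives the Lipschitz and convexity statements. The last statement is the first order condition at a minimum of $G$. It implies
\begin{equation}\label{first}
 u'(x)=\varphi'(x+y)=u'(y)\qquad C\text{-a.e.}
\end{equation}
So two potentials have the same derivative a.e.\ and the same integral.
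\end{proof}

A \emph{root of level $p$} is a solution $s\in[0,2]$ of $\varphi'(s)=p$. It is called \emph{concave} if $\varphi''(s)\le0$. We denote the concave roots by $s_i=s_i(p)$ and put
\[
 h_i=\varphi(s_i)-ps_i,\qquad \ip ns=\sum_i n_is_i,\qquad \ip nh=\sum_i n_ih_i,\qquad |n|=\sum_i|n_i|.
\]
The \emph{height} of $x\in Z(p)$ is $w(x)=u(x)-px$. Two points $x,y$ are \emph{linked} at level $p$ if $(x,y)\in\Gamma$ and $x+y$ is a concave root $s_i$. Then both lie in $Z(p)$ and $w(x)+w(y)=h_i$.

Suppose that $x$ and $x'$ are joined by a path of $2l$ links with sums $s_{i_1},\dots,s_{i_{2l}}$. The \emph{index} of the path is $\nu=\sum_a(-1)^ae_{i_a}$, where the $e_i$ are the unit vectors. It satisfies
\begin{equation}\label{index}
 \sum_i\nu_i=0,\qquad x'-x=\ip\nu s,\qquad w(x')-w(x)=\ip\nu h .
\end{equation}

\begin{theorem}\label{level}
Let $\varphi\in C^2[0,2]$. For almost every $p$ the set $Z(p)$ consists of an odd number of points $x_0<\dots<x_{2m}$, where $m=m(p)$. The links between points with even and odd subscripts form a connected graph on $Z(p)$. Moreover, with $w_j=w(x_j)$, $S=\sum_jx_j$ and $T=\sum_jw_j$,
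\begin{equation}\label{formula}
 x_j=(-1)^j\bigl(S-\ip{n_j}s\bigr),\qquad w_j=(-1)^j\bigl(T-\ip{n_j}h\bigr),
\end{equation}
where the $n_j$ are vectors of nonnegative integers, with $|n_j|=m$ for even $j$ and $|n_j|=m+1$ for odd $j$.
\end{theorem}

\begin{proof}
\emph{Step 1: the level sets.} We use Minty's parametrization of a monotone graph. By Lemma \ref{pot}, the multifunction $x\mapsto[u'(x-),u'(x+)]+(K+1)x$ has a nondecreasing, $1$-Lipschitz inverse $\xi\colon\mathbb R\to[0,1]$. Put $\eta(r)=r-(K+1)\xi(r)$. Then $\eta$ is Lipschitz, has slope $1$ outside a compact interval, and $\xi$ is an increasing affine bijection from $\eta^{-1}(p)$ onto $Z(p)$.

The area formula states that $\int g|\eta'|\,dr=\int\sum_{\eta(r)=p}g(r)\,dp$ for Borel functions $g\ge0$. Together with Sard's theorem, it yields a Borel set $\mathcal R$ of full measure with the following property. For $p\in\mathcal R$ the set $\eta^{-1}(p)$ is finite, $\eta'$ exists and is nonzero on it, and $\varphi''\neq0$ at all roots of level $p$. The signs of $\eta'$ on $\eta^{-1}(p)$ alternate, and the first and last are positive. Thus there are $2m+1$ points $r_0<\dots<r_{2m}$. Put
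\[
 x_j=\xi(r_j),\qquad v_j=\xi'(r_j)/|\eta'(r_j)|.
\]
If $v_j=0$, then $\eta'(r_j)=1$, so $j$ is even. If $v_j>0$, then $0<x_j<1$ and $u$ has a second order Taylor expansion at $x_j$ with $u''(x_j)=(-1)^j/v_j$.

\emph{Step 2: a finite transportation problem.} Since $\lambda$ is the image of $\xi'(r)\,dr$ under $\xi$, the area formula shows that the restriction of $\lambda$ to $\{u'\in\mathcal R\}$ is $\int_{\mathcal R}\sum_jv_j\delta_{x_j}\,dp$. Let $C$ be optimal. By \eqref{first}, its restriction to $\{\varphi'(x+y)\in\mathcal R\}$ has the form $\int_{\mathcal R}\sum_{j,k}\rho_{jk}\delta_{(x_j,x_k)}\,dp$, where $\rho_{jk}=\rho_{jk}(p)\ge0$ and, for a.e.\ $p$,
\begin{equation}\label{margins}
 \sum_k\rho_{jk}=v_j,\qquad \sum_j\rho_{jk}=v_k .
\end{equation}
Given a set of full $C$-measure, for a.e.\ $p$ all pairs $(x_j,x_k)$ with $\rho_{jk}>0$ belong to it. As $C$ has no atoms, we may therefore assume that these pairs are non-isolated points of $\Gamma$.

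Let $\rho_{jk}>0$ and put $a=u''(x_j)$, $b=u''(x_k)$, $c=\varphi''(x_j+x_k)$. These three numbers are nonzero. At a non-isolated zero, the Hessian of $G$ is positive semidefinite and singular. Hence $a\geq c$ and $(a-c)(b-c)=c^2$, which gives
\[
 a>c,\qquad \frac1a+\frac1b=\frac1c .
\]
If $j$ is odd, then $c<a<0$, and so $1/b=v_j-1/|c|>0$. We have shown:
\begin{equation}\label{key}
 j\text{ odd},\ \rho_{jk}>0\quad\Longrightarrow\quad k\text{ even},\ \ v_k<v_j,\ \ x_j\text{ and }x_k\text{ are linked}.
\end{equation}
For later use we note the consequence
\begin{equation}\label{drift}
 \sum_j(-1)^jv_j=\frac12\sum_{j,k}\rho_{jk}\bigl((-1)^j+(-1)^k\bigr)\ge0 .
\end{equation}

\emph{Step 3: counting.} Join an odd $j$ to $k$ whenever $\rho_{jk}>0$. Let $A$ be a nonempty set of odd vertices and $A'$ the set of their neighbors. By \eqref{margins} and \eqref{key},
\begin{equation}\label{hall}
 \#A=\sum_{j\in A}\sum_{k\in A'}\frac{\rho_{jk}}{v_j}<\sum_{j\in A}\sum_{k\in A'}\frac{\rho_{jk}}{v_k}\le\#A'.
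\end{equation}
So every connected component has more even than odd vertices. The total excess of even vertices is one, hence there is only one component.

By \eqref{hall} and Hall's marriage theorem, the graph has a perfect matching after removal of any even vertex $j$. Summing the positions and the heights over this matching gives $S=x_j+\ip{n_j}s$ and $T=w_j+\ip{n_j}h$ with $|n_j|=m$. For odd $j$, formula \eqref{formula} follows from a link to an even vertex.
\end{proof}

From now on, ``analytic'' means real analytic in a neighborhood of $[0,2]$ and not affine. For such $\varphi$ the set $\{s\in[0,2]:\varphi''(s)\le0\}$ has finitely many components, possibly points, which we call the \emph{intervals of concavity}. Each contains at most one root of a given level, and we number the concave roots accordingly.

\begin{definition}[Finite type]\label{ft}
An analytic $\varphi$ is of \emph{finite type} if there are levels $p_1<\dots<p_l$, with $p_1\le-L$ and $p_l\ge L$, such that the following hold.
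\begin{enumerate}
\item[(i)] On each $I=\,]p_a,p_{a+1}[$ the roots are analytic in $p$, and $Z(p)$ is given by \eqref{formula} for all $p\in I$, with fixed $m$ and $n_j$. The functions $(-1)^jx_j$ are nondecreasing. The function $S$ is either constant or a fixed linear combination of the roots with coefficients in $\frac12\mathbb Z$.
\item[(ii)] Every optimal copula is concentrated on the finitely many arcs $\{(x_j(p),x_k(p)):p\in I\}$ and on finitely many segments of slope $-1$.
\item[(iii)] There is an optimal copula $C^*$ whose mass element on each arc is a fixed integer combination of $dx_0,\dots,dx_{2m}$. Its remaining mass lies, as for a shuffle of $M$, on the antidiagonals of finitely many squares with non-overlapping projections.
\end{enumerate}
\end{definition}

\begin{definition}[Nonresonance]
An analytic $\varphi$ is \emph{nonresonant up to order $R$} if the following holds at every level. The integer vectors $n\neq0$ with $|n|\le R$, $\sum_in_i=0$ and $\ip nh=0$ are all proportional to each other, and they satisfy $\ip ns\ne0$.
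\end{definition}

The next theorem gives a sufficient condition for finite type. Afterwards we show that the condition is generic.

\begin{theorem}\label{finite}
Let $\varphi$ be analytic. Suppose that $m(p)\le N$ for almost every $p$ and that $\varphi$ is nonresonant up to order $4N+2$. Then $\varphi$ is of finite type.
\end{theorem}

\begin{proof}
Fix an optimal copula $C$ and a level $p_0$. In Steps 1 to 4 we prove (i) on an interval $I=\,]p_0,p_0+\varepsilon[$, decreasing $\varepsilon$ finitely many times.

\emph{Step 1: monotone branches.} Each bounded component of $\{\eta>p_0\}$ contains at least two solutions of $\eta=p$ for all $p$ slightly above $p_0$. So the number $m$ of these components is at most $N$. The same applies to $\{\eta<p_0\}$. As $p_0$ is arbitrary, we see that
\begin{equation}\label{comp}
 \text{every set }Z(p)\text{ has at most }2N+1\text{ components.}
\end{equation}
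The components of $\{\eta>p_0\}$, including the unbounded one, have $2m+1$ finite ends. Let $U_0,\dots,U_{2m}$ be disjoint open intervals of length $\delta$ at these ends, inside the components and numbered from left to right. For small $\varepsilon$ and $p\in I$, all solutions of $\eta=p$ lie in the $U_j$. If also $p\in\mathcal R$, each $U_j$ contains an odd number of them.

Suppose that Theorem \ref{level} applies at $p$, that $m(p)\le N$, and that some $U_j$ contains three solutions. Then two distinct points of $Z(p)$ with subscripts of equal parity are within distance $\delta$. A shortest path between them has an index $\nu$ with $0<|\nu|\le2N$, and $\ip\nu s,\ip\nu h=O(\delta)$ by \eqref{index}. If this occurred for arbitrarily small $\delta$ and $\varepsilon$, we could pass to the limit with fixed $\nu$ and contradict nonresonance at $p_0$.

So we may assume that each $U_j$ contains exactly one solution for a.e.\ $p\in I$. By the intermediate value theorem, $\eta$ is then monotone on $U_j\cap\eta^{-1}(I)$. Hence for every $p\in I$ the set $Z(p)$ consists of $2m+1$ intervals or points $Z_j(p)$. Choose $x_j(p)\in Z_j(p)$. Then $(-1)^jx_j$ is nondecreasing, its jump at $p$ is the length of $Z_j(p)$, and its derivative is $v_j$ a.e. The height is constant on $Z_j(p)$; call it $w_j(p)$. Since $d(u(\xi)-\eta\xi)=-\xi\,d\eta$, the function $w_j$ is Lipschitz with $w_j'=-x_j$ a.e.

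\emph{Step 2: the function $T$ is concave.} We may assume that the roots are analytic on $I$ and that $\varphi''$ does not vanish at them. They are convergent Puiseux series in $p-p_0$. For any root $\sigma$, the function $h_\sigma=\varphi(\sigma)-p\sigma$ satisfies
\[
 h_\sigma'=-\sigma,\qquad h_\sigma''=-1/\varphi''(\sigma).
\]
Let $\mathcal G$ be the finite family of functions $\sum_\sigma c_\sigma h_\sigma$, summed over all roots, with $c_\sigma\in\frac12\mathbb Z$ and $\sum|c_\sigma|\le N+2$. We may assume that two members of $\mathcal G$ are either identical or nowhere equal on $I$. We may also assume that for each $g\in\mathcal G$ the function $g''$ vanishes identically or nowhere on $I$.

By \eqref{formula}, the continuous function $T-(-1)^jw_j$ agrees with one of the functions $\ip nh\in\mathcal G$ at almost every point, hence at every point. So it is a single one of them. Thus \eqref{formula} holds with fixed $n_j$, for $w_j$ everywhere on $I$ and for $x_j$ outside the jumps. In particular, all $Z_j(p)$ have the same length. Furthermore $S=x_0+\ip{n_0}s$ is the sum of a nondecreasing and a smooth function, and $S'\ge0$ a.e.\ by \eqref{drift}. Hence $S$ is nondecreasing. As $T'=-S$ a.e., $T$ is concave.

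\emph{Step 3: there are finitely many jumps.} Suppose that the $Z_j(p)$ have length $\ell>0$. By \eqref{first}, the matrix $C(Z_j(p)\times Z_k(p))/\ell$ is doubly stochastic. So there is a permutation $\tau$ such that the interior of each $Z_j(p)\times Z_{\tau(j)}(p)$ contains a point $(x,y)\in\Gamma$. By \eqref{dual}, $x+y$ is a local maximum point of $\varphi(s)-ps$. It is therefore a concave root $s_{i(j)}$, and $w_j+w_{\tau(j)}=h_{i(j)}$. Summing over $j$ gives
\[
 T(p)=g(p),\qquad g=\frac12\sum_jh_{i(j)}\in\mathcal G .
\]
This $g$ is strictly convex, so $T-g$ has at most two zeros. Hence there are only finitely many such $p$. We may now assume that the $x_j$ are continuous on $I$, so that $T\in C^1(I)$.

\emph{Step 4: the form of $S$.} If $g\in\mathcal G$ is convex, the zero set of $T-g$ is an interval or has at most two points. After decreasing $\varepsilon$, either $T=g$ on $I$ and we are done, or $T-g$ has no zero. So we may assume that $T$ meets only strictly concave members of $\mathcal G$. Let
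\[
 E=\{p\in I: T(p)=g(p)\text{ and }T'(p)=g'(p)\text{ for some }g\in\mathcal G\},
\]
which is closed in $I$. Suppose that $j\equiv k \pmod 2$, that $(x_j(p),x_k(p))\in\Gamma$, and that $x_j(p)+x_k(p)$ is a root $\sigma(p)$. Then $w_j+w_k-h_\sigma$ vanishes at $p$ together with its derivative. By \eqref{formula} this function is $\pm2(T-g)$ for some $g\in\mathcal G$, so $p\in E$.

Consequently, at the levels of an interval $A=[p',p'']\subset I\setminus E$, the copula $C$ couples even branches only with odd ones. Its marginals are uniform, so
\[
 S(p'')-S(p')=\sum_j(-1)^j\lambda(x_j(A))=0 .
\]
Thus $T$ is affine on each component of $I\setminus E$. Suppose that such a component has both endpoints $p',p''$ in $I$. Then one line is tangent to strictly concave functions $g_1,g_2\in\mathcal G$ at $p'$ and $p''$, respectively. It follows that $g_1(p')>g_2(p')$ and $g_1(p'')<g_2(p'')$, which we have excluded. Hence $E$ is convex, and after decreasing $\varepsilon$ it is empty or equal to $I$. In the first case $S$ is constant. In the second case $T\in\mathcal G$, and $S=-T'$ has the required form.

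The same argument, starting from $\{\eta<p_0\}$, applies to the left of $p_0$. Compactness of $[-L,L]$ now gives (i).

\emph{Step 5: the arcs.} For $|p|>L$ the set $Z(p)$ is $\{0\}$ or $\{1\}$. At the levels $p_a$ there are finitely many roots, and each determines a segment of slope $-1$. So (ii) follows from \eqref{first}.

Up to finitely many points, $[0,1]$ is partitioned into the intervals $x_j(I)$ and the components of the sets $Z(p_a)$. We construct $C^*$ separately for each $I$ and each $p_a$. By analyticity, an arc over $I$ lies in $\Gamma$ or meets it in a countable set. Hence for a.e.\ $p\in I$ the system \eqref{margins} has a nonnegative solution which uses only arcs contained in $\Gamma$.

An extreme point of this set of solutions is supported on a forest. Its entries are signed sums of the $v_j$. Whether a given forest carries a solution depends only on the signs of finitely many such sums. These sums have Puiseux expansions at the ends of $I$, so each vanishes identically or has finitely many zeros. After a finite subdivision of $I$, a single forest therefore works throughout each part. This defines $C^*$ on the arcs, since $v_j\,dp=(-1)^jdx_j$.

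\emph{Step 6: the segments.} Let $p$ be any level. Call two points of $Z(p)$ equivalent if they are joined by a path of links. We claim that
\begin{equation}\label{classes}
 \text{the equivalence classes in }Z(p)\text{ have bounded cardinality.}
\end{equation}
The height is constant on each component of $Z(p)$. Form a bipartite multigraph on two copies of the set of components, with an edge labeled $i$ between two components whose heights add up to $h_i$. By \eqref{comp} it has at most $4N+2$ vertices.

Let $x,x'$ lie in the same component and be joined by a path of even length. This path gives a closed walk in the multigraph. Its index is a sum of indices $n$ of simple cycles, each with $|n|\le4N+2$, $\sum_i n_i=0$ and $\ip nh=0$. By nonresonance, all such $n$ lie in one cyclic group. So by \eqref{index}, $x'-x$ lies in a fixed discrete subgroup of $\mathbb R$. There are finitely many components and two parities of path length, so \eqref{classes} follows.

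Now let $p=p_a$ and cut $Z(p)$ at the finitely many points equivalent to an endpoint of a component. Suppose that a point of a resulting open interval $Q$ is linked to another point by $s_i$. Then $s_i-Q$ is again one of these intervals, because the set of cut points is closed under links. As in Step 3, the part of $C$ at level $p$ is concentrated on linked pairs. So $C(Q\times Q')>0$ implies that $Q\times Q'$ is a square with antidiagonal in $\Gamma$, and the matrix $C(Q\times Q')/\lambda(Q)$ is doubly stochastic. A permutation along which it is positive gives the remaining part of $C^*$. The measure $C^*$ has uniform marginals and is concentrated on $\Gamma$, so it is optimal.
\end{proof}

\begin{corollary}\label{two}
Every analytic $\varphi$ with at most two intervals of concavity is of finite type. This includes all polynomials of degree $2$ to $5$.
\end{corollary}

\begin{proof}
The vectors with $\sum_i n_i=0$ are multiples of $(1,-1)$, and $|s_1-s_2|$ is bounded away from zero. So $\varphi$ is nonresonant up to every order. By \eqref{formula} the points $x_0,x_2,\dots,x_{2m}$ differ by multiples of $s_1-s_2$, and $m=0$ at levels with fewer than two concave roots. Hence $m$ is bounded.
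\end{proof}

We now allow any number of intervals of concavity. Let $\varphi_0$ be analytic or zero, and let $d\ge2$. Let $\Omega$ be the set of polynomials $P$ of degree at most $d$ such that $(\varphi_0+P)''$ has at most $2d$ zeros in $[0,2]$, all of them simple and interior. This set is open in the space of coefficients. For $\varphi_0=0$ it has full measure. For analytic $\varphi_0$ and large $d$, it contains almost every sufficiently small $P$, by the theorems of Rolle and Sard.

\begin{theorem}\label{generic}
There is an open set $\Omega_0\subset\Omega$, with $\Omega\setminus\Omega_0$ of Lebesgue measure zero, such that $\varphi_0+P$ is of finite type for every $P\in\Omega_0$. In particular, the polynomials of finite type contain an open set of full measure in every degree $d\ge2$.
\end{theorem}

\begin{proof}
For $P\in\Omega$ the function $\varphi=\varphi_0+P$ has at most $d+1$ intervals of concavity, and they depend continuously on $P$.

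\emph{Step 1: for a.e.\ $P$, $\varphi$ is nonresonant up to every order.} Let $k\le d+1$. Take either $\nu(\theta)=n$ with $0\ne n\in\mathbb Z^k$, or $\nu(\theta)=n\cos\theta+n'\sin\theta$ with linearly independent $n,n'\in\mathbb Z^k$. Consider
\[
 \Phi_P(\sigma,p,\theta)=\sum_{i=1}^k\nu_i(\theta)\bigl(\varphi(\sigma_i)-p\sigma_i\bigr),
\]
where the $\sigma_i$ are distinct points of an open neighborhood of $[0,2]$. The derivative with respect to $P$ is the functional $Q\mapsto\sum_i\nu_i(\theta)Q(\sigma_i)$, which is nonzero by interpolation. The parametric transversality theorem \cite[Chapter 2]{gp} then says that $0$ is a regular value of $\Phi_P$ for a.e.\ $P$.

A relation $\ip nh=\ip ns=0$ is a critical point of $\Phi_P$ with value $0$. So is a pair of independent relations $\ip nh=\ip{n'}h=0$, if $\theta$ is chosen with $\ip{\nu(\theta)}s=0$. There are countably many choices of $k,n,n'$, and the claim follows.

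\emph{Step 2: for a.e.\ $P$, the function $m(p)$ is essentially bounded.} Generic differentiability of a convex value function is a standard tool for proving uniqueness of optimizers; see e.g.\ \cite{mane}. Here we use the second derivative. A convex function on a line is twice differentiable a.e. So by Fubini's theorem, for a.e.\ $P$ and for each $\psi(s)=s^a$ with $0\le a\le d$,
\[
 V(\varphi+t\psi)=V(\varphi)+\kappa t+O(t^2)\qquad(t\to0)
\]
for some $\kappa$. Let $C$ be optimal for $\varphi$. Since $V(\varphi+t\psi)\ge V(\varphi)+t\int\psi(x+y)\,dC$ for both signs of $t$, the last integral equals $\kappa$. Let $u_t$ and $G_t$ be the functions \eqref{dual} for $\varphi+t\psi$, with $t>0$ small. Then
\begin{equation}\label{gap}
 \int G_t\,dC=O(t^2).
\end{equation}

Let $K'$ be a common bound for $|\varphi''+t\psi''|$. By Lemma \ref{pot}, $\mu_t=u_t''+K'\lambda$ is a positive measure on $]0,1[$ of bounded mass. It dominates the second derivative of $G_t(\cdot,y)$. From $G_t(x\pm t,y)\ge0$ and Taylor's formula we get, for a.e.\ $x\in\,]t,1-t[$ and all $y$,
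\[
 |\partial_xG_t(x,y)|\le G_t(x,y)/t+\mu_t([x-t,x+t]).
\]
On the two remaining strips $\partial_xG_t$ is bounded. Using \eqref{gap}, we obtain $\int|\partial_xG_t|\,dC=O(t)$. By \eqref{first},
\[
 \partial_xG_t(x,y)=u_t'(x)-u'(x)-t\psi'(x+y)\qquad C\text{-a.e.},
\]
so $\int_0^1|u_t'-u'|=O(t)$. Since also $\int_0^1(u_t-u)=O(t)$, the functions $f_t=(u_t-u)/t$ are uniformly bounded.

On $\Gamma$ we have $f_t(x)+f_t(y)-\psi(x+y)=G_t(x,y)/t$. By \eqref{gap} this tends to zero $C$-a.e.\ along a sequence $t\to0$. Hence, for a.e.\ $p$, it tends to zero on every edge of the connected graph constructed in the proof of Theorem \ref{level}. If $\nu$ is the index of a path in this graph from $x_0$ to $x_j$, with $j$ even, then
\[
 \sum_i\nu_i\psi(s_i)=\lim\bigl(f_t(x_j)-f_t(x_0)\bigr).
\]
So the sums $\sum_i\nu_is_i^a$, $0\le a\le d$, are bounded independently of $p$ and $j$. There are at most $d+1$ concave roots, and they lie in disjoint compact intervals. Inverting a Vandermonde matrix shows that $|\nu|$ is bounded. As $x_j-x_0=\ip\nu s$, so is $m(p)$.

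\emph{Step 3: openness.} Let $P$ satisfy the conclusions of Steps 1 and 2. We claim that $m(p)$ has a common essential bound $N$ on a neighborhood of $P$. Otherwise there are $P_k\to P$ and levels $p_k$ at which the connected graphs of Theorem \ref{level} have sizes tending to infinity. These levels are bounded, so we may assume $p_k\to p$. By Lemma \ref{pot} and the Arzel\`a-Ascoli theorem, the potentials converge uniformly to $u$.

Fix $q$ and choose connected subgraphs with $q$ vertices. Along a subsequence, the subgraphs have the same shape, parities and edge labels, and their vertices converge. The limits lie in one equivalence class of $Z(p)$ for $\varphi$. Two distinct vertices of equal parity are joined by a path with index $\nu\ne0$. If they had the same limit, \eqref{index} would give $\ip\nu s=\ip\nu h=0$ at level $p$, contrary to Step 1. So the class has at least $q/2$ elements. As $q$ is arbitrary, this contradicts \eqref{classes}, and the claim is proved.

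Nonresonance up to order $4N+2$ involves finitely many integer vectors, and a violation passes to the limit. So it also holds near $P$. Thus Theorem \ref{finite} applies on a neighborhood of $P$. We take for $\Omega_0$ the union of these neighborhoods.
\end{proof}

For polynomials of finite type, the approximation by assignment problems can be replaced by an exact computation.

\begin{corollary}
If $\varphi$ is a polynomial of finite type, then $u$ and the distribution function of $C^*$ are semi-algebraic. There is an algorithm which, given a polynomial of finite type with rational coefficients, returns an optimal semi-algebraic copula with algebraic coefficients.
\end{corollary}

\begin{proof}
The roots are semi-algebraic functions of $p$, so the first statement follows from Definition \ref{ft}. Now fix a format for two semi-algebraic sets, that is, the degrees of the defining polynomials and the Boolean formulas. Consider the statement that, for some coefficients, these sets are the graphs of a copula $C$ and of a continuous function $u$, such that $G\ge0$ and $C$ gives no mass to closed rectangles disjoint from $\{G=0\}$. This is a first order sentence over the reals, and any such $C$ is optimal. By Tarski's theorem \cite{bpr}, the sentence can be decided, and algebraic coefficients can be found if it is true. Running through all formats, the algorithm stops.
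\end{proof}

We turn to shuffles. For convex $\psi$ we have $2\psi(x+y)\le\psi(2x)+\psi(2y)$. This gives the convex order bound
\[
 V(\varphi)\le B(\varphi):=\inf\Bigl\{\int_0^1\psi(2x)\,dx:\ \psi\text{ convex on }[0,2],\ \psi\ge\varphi\Bigr\}.
\]
The one-dimensional problem on the right has been studied in economics; see Dworczak and Martini \cite{dm}.

\begin{theorem}\label{shuffle}
For $\varphi\in C^2[0,2]$ consider the following statements.
\begin{enumerate}
\item[(a)] A shuffle of $M$ is optimal.
\item[(b)] Some optimal copula is concentrated on the graph of a Borel function.
\item[(c)] The potential is convex.
\item[(d)] $V(\varphi)=B(\varphi)$.
\end{enumerate}
Then (a) $\Rightarrow$ (b) $\Rightarrow$ (c) $\Leftrightarrow$ (d). If $\varphi$ is of finite type, all four are equivalent.
\end{theorem}

\begin{proof}
Clearly (a) implies (b). Under (b), for a.e.\ $p$ each row of $(\rho_{jk})$ has at most one positive entry. By \eqref{hall} an odd row has at least two. Hence $m(p)=0$ a.e., so $\eta$ is nondecreasing and $u$ is convex.

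If $u$ is convex, then $\psi(s)=2u(s/2)$ gives (d). Conversely, a convex $\psi\ge\varphi$ may be replaced by $\inf_t(\psi(t)+L|s-t|)$, which is convex, $L$-Lipschitz and lies between $\varphi$ and $\psi$. So the infimum $B(\varphi)$ is attained by a Lipschitz function $\psi$. Under (d), $\psi(2x)/2$ is a potential, and uniqueness gives (c).

Finally, let $\varphi$ be of finite type and assume (c). Then $m=0$ on every $I$, so all arcs lie on the diagonal, and $C^*$ is a shuffle of $M$.
\end{proof}

\section{Applications}\label{appl}

\subsection{Uniform Distribution Theory}

Let $(x_n)$ and $(y_n)$ be uniformly distributed (u.d.) in $[0,1[$. Every weak limit of the empirical measures of the pairs $(x_n,y_n)$ is a copula, so
\begin{equation}\label{limsup}
 \limsup_{N\to\infty}\frac1N\sum_{n=1}^N\varphi(x_n+y_n)\le V(\varphi);
\end{equation}
see \cite{fial}. In \cite{hi}, extremal pairs are obtained from an optimal shuffle in the form $y_n=\tau(x_n)$. We can now say when pairs of this form exist.

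\begin{corollary}
Let $\varphi$ be of finite type. There is a map $F\colon[0,1[\,\to[0,1[^2$, analytic outside a finite set, such that for every u.d.\ sequence $(t_n)$ both coordinates of $F(t_n)$ are u.d.\ and give equality in \eqref{limsup}. Equality can be achieved by u.d.\ sequences with $y_n=\tau(x_n)$, for an a.e.\ continuous map $\tau$, iff $V(\varphi)=B(\varphi)$.
\end{corollary}

\begin{proof}
Parametrize the finitely many pieces of $C^*$, one after another, by their cumulative mass. This gives $F$, with image measure $C^*$. If $\tau$ is a.e.\ continuous, the limit distribution of $(x_n,\tau(x_n))$ is concentrated on a graph. Conversely, a shuffle is given by such a map. Now apply Theorem \ref{shuffle}.
\end{proof}

\subsection{Moments of a Sum of Two Uniform Variables}

Formula \eqref{formula} also leads to explicit solutions. In this subsection we center the variables, so that $X$ and $Y$ are uniform on $[-\frac12,\frac12]$, and we take
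\[
 \varphi(s)=-(s^2-b^2)^2,\qquad 0<b<\tfrac12 .
\]
The problem is to minimize $\mathbb E(X+Y)^4-2b^2\,\mathbb E(X+Y)^2$. By \cite{mww}, $V(\varphi)=0$ iff $1/(2b)$ is an integer. We solve all remaining cases.

Let $m\ge1$ be the integer with $mb<\frac12<(m+1)b$, and put $R=2b/\sqrt3$. For $|\theta|\le\pi/6$, the roots of level $p=R^3\sin3\theta$ are
\[
 s_-=-R\sin(\tfrac\pi3+\theta)\ \le\ s_0=R\sin\theta\ \le\ s_+=R\sin(\tfrac\pi3-\theta).
\]
Their sum is zero, and the concave roots $s_\pm$ decrease with $\theta$. We use \eqref{formula} with $S=0$ and put
\[
 \alpha_j=-(m-j)s_+-js_-\quad(0\le j\le m),\qquad \beta_j=js_++(m+1-j)s_-\quad(1\le j\le m+1).
\]
With $\delta=s_+-s_-$ and $\ell=(m+1)s_++ms_-$, we have
\[
 \beta_{j+1}-\alpha_j=\ell(\theta),\qquad \alpha_j-\beta_j=\delta-\ell(\theta)=\ell(-\theta).
\]
Let $\theta_*$ be the least positive $\theta$ with $\alpha_m=\frac12$ or $\beta_{m+1}=\frac12$. It exists because $\alpha_m(0)<\frac12<\beta_{m+1}(0)$ and $\ell(\pi/6)\le0$. Put $(q,s_*)=(m,s_-(\theta_*))$ if $\alpha_m(\theta_*)=\frac12$, and $(q,s_*)=(m+1,s_+(\theta_*))$ otherwise.

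\begin{theorem}\label{quartic}
Let $0<b<\frac12$ and $1/(2b)\notin\mathbb N$. Then
\[
 V(\varphi)=2m(m+1)R\int_{-\theta_*}^{\theta_*}\varphi(s_+(\theta))\cos(\tfrac\pi3+\theta)\,d\theta+2q\,\ell(\theta_*)\,\varphi(s_*).
\]
No shuffle of $M$, and no copula concentrated on a graph, is optimal. The same is true for all $C^2$ functions which are sufficiently close to $\varphi$ in the supremum norm.
\end{theorem}

\begin{proof}
Note that $0<\ell<\delta$ for $|\theta|<\theta_*$, and $0\le\ell<\delta$ at $\theta_*$. Let $F_j=[\alpha_j(\theta_*),\beta_{j+1}(\theta_*)]$ for $0\le j<q$. The intervals $\pm F_j$, together with the ranges of $\alpha_0,\dots,\alpha_m,\beta_1,\dots,\beta_m$ on $[-\theta_*,\theta_*]$, tile $[-\frac12,\frac12]$.

For $|\theta|\le\theta_*$, put mass $(m-j)|ds_+|$ on the arc $(\alpha_j,\beta_{m-j})$, $0\le j<m$, where the sum is $s_-$. Put mass $j|ds_-|$ on the arc $(\alpha_j,\beta_{m+1-j})$, $1\le j\le m$, where the sum is $s_+$. Add the mirror images in the diagonal. All these are arcs of ellipses. Finally, put mass $\ell(\theta_*)$ uniformly on the antidiagonal of each square $\pm(F_j\times F_{q-1-j})$, where the sum is $\pm s_*$. The masses at $\alpha_j$ and $\beta_j$ add up to $|d\alpha_j|$ and $|d\beta_j|$, so the marginals are uniform. Since $s_-(\theta)=-s_+(-\theta)$, the integral of $\varphi(x+y)$ is the stated value.

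To prove optimality, let $p_*$ be the level of $\theta_*$, write $h_\pm,h_0$ for the values of $\varphi(s)-ps$ at $s_\pm,s_0$, and put $2T=(m+1)h_+(p_*)+mh_-(p_*)$. Define $u$ through the heights
\[
 w(\alpha_j)=T-(m-j)h_+-jh_-,\qquad w(\beta_j)=jh_++(m+1-j)h_--T,
\]
and let $u$ have slope $\pm p_*$ on $\pm F_j$. By the choice of $T$ these definitions fit together. Then $u\in C^1$, $u'=p$ at $\alpha_j$ and $\beta_j$, and $G=0$ on the support of our measure. It remains to show $G\ge0$. At a minimum point $(x,y)$ of $G$, the sum $s=x+y$ is a root of some level $p$, and $x,y\in Z(p)$. By symmetry let $p\ge0$. The case $p>p_*$ is impossible, since then $s=1$ and $\varphi'(1)<0$.

Let $p<p_*$. A pair $(\beta_j,\beta_k)$ is not a minimum point, because $u''<0$ at both coordinates. For a pair $(\alpha_j,\beta_k)$ we have $s\in s_-+\delta\mathbb Z$, so $s=s_\pm$ and $G=0$. For a pair $(\alpha_j,\alpha_k)$ we have $s=ms_0+(j+k-m)\delta$, where $ms_0=s_+-\ell\in\,]s_-,s_+[$. This is a root only if $j+k=m$ and $(m-1)s_0=0$, that is, $m=1$ or $p=0$. Since $h_-+h_0+h_+=-b^4$ and $h_\pm(0)=0$, in both cases $G=2T+b^4$. Now $(m+1)h_++mh_-$ is convex in $p$ with derivative $-\ell$. Evaluating it where $\ell=0$ gives
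\[
 2T\ge-\frac{2m+1}{m^2+m+1}\,b^4\ge-b^4 .
\]

Let $p=p_*$. Then $x\in[\alpha_j,\alpha_j+\ell]$ and $y\in[\alpha_k,\alpha_k+\ell]$ for some $j,k$. With $e=j+k-m$ we have
\[
 |s-s_+-e\delta|\le\ell<\delta,\qquad w(x)+w(y)=h_++e(h_+-h_-).
\]
So either $e=0$ and $s\in\{s_0,s_+\}$, or $e=-1$ and $s\in\{s_-,s_0\}$. As $h_0\le h_\pm$, again $G\ge0$.

Thus our measure is optimal and $u$ is the potential. It is not convex on the range of $\beta_1$, so $V(\varphi)<B(\varphi)$ by Theorem \ref{shuffle}. Both sides are continuous in the supremum norm, and the remaining claims follow from the same theorem.
\end{proof}

For example, $b^2=3/16$ gives $m=1$, $\theta_*=\pi/6$ and $\ell(\theta_*)=0$. The optimal distribution then lives on the ellipse $x^2+xy+y^2=3/16$, and $V(\varphi)=-3/1280$.

\section{Conclusions}

For integrands $\varphi(x+y)$, finiteness of the number of pieces, observed numerically in \cite{hi} for the sine function, holds for generic polynomials of every degree $d\ge2$ and for all non-affine analytic functions with at most two intervals of concavity. For these functions, optimality of a shuffle is the special case of a convex potential.\\

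Several questions remain. We do not know whether every polynomial is of finite type, and our proof gives no bound on the number of pieces. Moreover, the proof of Theorem \ref{level} uses both the special form of the integrand and the uniformity of the marginals. Whether a generic analytic integrand $f(x,y)$ has an optimal copula with finitely many pieces is left open.

\begin{thebibliography}{99}

\bibitem{fial}
Fialov\'a, J., Strauch, O.:
On two-dimensional sequences composed by one-dimensional uniformly distributed sequences.
Unif. Distrib. Theory, {\bf 6}(1), 101-125, (2011)

\bibitem{bal}
Bal\'a\v{z}, V., Iac\`o, M.R., Strauch, O., Thonhauser, S., Tichy, R.F.:
An extremal problem in uniform distribution theory.
arXiv:1503.03980, (2015)

\bibitem{tchen}
Tchen, A.H.:
Inequalities for distributions with given marginals.
Ann. Probab., {\bf 8}, 814-827, (1980)

\bibitem{hi}
Hofer, M., Iac\`o, M.R.:
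Optimal bounds for integrals with respect to copulas and applications.
J. Optim. Theory Appl., {\bf 161}(3), 999-1011, (2014)

\bibitem{itt}
Iac\`o, M.R., Thonhauser, S., Tichy, R.F.:
Distribution functions, extremal limits and optimal transport.
arXiv:1502.06839, (2015)

\bibitem{uck}
Uckelmann, L.:
Optimal couplings between one-dimensional distributions.
In: Distributions with Given Marginals and Moment Problems, 275-281. Kluwer, Dordrecht, (1997)

\bibitem{ru}
R\"uschendorf, L., Uckelmann, L.:
Numerical and analytical results for the transportation problem of Monge-Kantorovich.
Metrika, {\bf 51}(3), 245-258, (2000)

\bibitem{mc}
McCann, R.J.:
Exact solutions to the transportation problem on the line.
Proc. R. Soc. Lond. A, {\bf 455}, 1341-1380, (1999)

\bibitem{mpw}
McCann, R.J., Pass, B., Warren, M.:
Rectifiability of optimal transportation plans.
Canad. J. Math., {\bf 64}, 924-934, (2012)

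\bibitem{mr}
McCann, R.J., Rifford, L.:
The intrinsic dynamics of optimal transport.
J. \'Ec. polytech. Math., {\bf 3}, 67-98, (2016)

\bibitem{mww}
Mao, T., Wang, B., Wang, R.:
Sums of standard uniform random variables.
J. Appl. Probab., {\bf 56}(3), 918-936, (2019)

\bibitem{sant}
Santambrogio, F.:
Optimal Transport for Applied Mathematicians.
Birkh\"auser, Cham, (2015)

\bibitem{gp}
Guillemin, V., Pollack, A.:
Differential Topology.
Prentice-Hall, Englewood Cliffs, (1974)

\bibitem{mane}
Ma\~n\'e, R.:
Generic properties and problems of minimizing measures of Lagrangian systems.
Nonlinearity, {\bf 9}, 273-310, (1996)

\bibitem{bpr}
Basu, S., Pollack, R., Roy, M.-F.:
Algorithms in Real Algebraic Geometry, 2nd edition.
Springer, Berlin, (2006)

\bibitem{dm}
Dworczak, P., Martini, G.:
The simple economics of optimal persuasion.
J. Polit. Econ., {\bf 127}(5), 1993-2048, (2019)

\end{thebibliography}

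\end{document}
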